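\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\KL{\mathrm{KL}}
\def\IS{\mathrm{IS}}
\def\cost{\mathrm{cost}}
\def\tcost{\widetilde{\mathrm{cost}}}
\def\cC{\mathcal{C}}
\def\cS{\mathcal{S}}
\def\hP{\hat{P}}
\def\hF{\hat{F}}
\def\hR{\hat{R}}
\def\hmin{h_{\min}}
\def\hmax{h_{\max}}

\title{On the approximation threshold of Jeffreys $k$-means\\ with a fixed number of clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Jeffreys divergence is the symmetrized Kullback-Leibler divergence. Its centroid over positive histograms has a closed form in the Lambert $W$ function, which was derived in order to cluster histograms by $k$-means. We determine how well this clustering problem can be approximated for every fixed $k\geq 3$. Let the input consist of positive rationals written in binary with $N$ bits in total, and let $\Delta$ be the ratio of the largest to the smallest bin value. For fixed $k$ and $\delta\in(0,1]$, we give a deterministic polynomial-time algorithm for positive centroids with ratio $O(k^2/\delta^2)+(1+\delta)\frac{\log(1+\log\Delta)}{\log\log N}$. This is constant when $\Delta$ is quasi-polynomial in $N$, and is always at most $(1+\delta+o(1))\frac{\log N}{\log\log N}$. Conversely, for fixed $k\geq 3$ every constant ratio is NP-hard, and the Exponential Time Hypothesis excludes the ratio $(1-k^{-\gamma})\frac{\log N}{\log\log N}$ for an absolute constant $\gamma>0$. Under that hypothesis the threshold is thus $\Theta(\log N/\log\log N)$, with a leading constant that tends to $1$ as $k$ grows. For frequency histograms with normalized centroids we obtain the same threshold up to a factor depending on $k$.
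\end{abstract}

\section{Introduction: Motivation and prior work}

\subsection{Motivation: From one centroid to $k$ centroids}

In bag-of-words models, a text or an image is represented by a histogram, and categories are found by clustering these histograms. A standard symmetric dissimilarity for this task is the {\em Jeffreys divergence}
$$
J(p,q)=\sum_{i=1}^d (p^i-q^i)\log\frac{p^i}{q^i}.
$$
Nielsen~\cite{Nielsen13} solved the case of one cluster of positive histograms: in each bin the centroid equals $a/W(ea/g)$, where $a$ and $g$ are the arithmetic and geometric means of the bin and $W$ is the Lambert function. This makes Lloyd's heuristic easy to run. It leaves open whether any efficient algorithm finds a {\em good} clustering, which is the question we study.

The input consists of histograms $h_1,\dots,h_n$ with $d$ bins and of weights $\pi_1,\dots,\pi_n$. Superscripts index bins and subscripts index histograms. All numbers are positive rationals with binary numerators and denominators, and $N$ is the total number of bits. Let $\hmin$ and $\hmax$ be the extreme bin values, and let $\Delta=\hmax/\hmin$ be the {\em spread}. Note that $\log\Delta\leq N$. The spread is large when empty bins have been filled with a tiny positive value. For $S\subseteq\{1,\dots,n\}$, put $\pi(S)=\sum_{j\in S}\pi_j$ and
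$$
\cost(S)=\min_{c\in(0,\infty)^d}\ \sum_{j\in S}\pi_jJ(h_j,c).
$$
{\em Jeffreys positive $k$-means} asks for a partition $\cS=(S_1,\dots,S_k)$ minimizing $\cost(\cS)=\sum_u\cost(S_u)$. In {\em Jeffreys frequency $k$-means}, the bins of each $h_j$ sum to one, and so must those of each center. We write $\tcost$ for this second objective, so that $\tcost\geq\cost$. Throughout, $k$ is a constant.

\subsection{Prior work and contributions}

A single Jeffreys frequency centroid can be computed numerically~\cite{Veldhuis,NN09,Nielsen13} or replaced by a fast proxy~\cite{Nielsen24}. For several clusters, seeding guarantees are known for mixed and symmetrized divergences~\cite{NLK,NNA}, with ratios that grow with the spread of the data.

For fixed $k$, Euclidean $k$-means has an approximation scheme~\cite{KSS}. Ackermann, Bl\"omer and Sohler~\cite{ABS} extended it to other dissimilarities, including the Kullback-Leibler divergence on data of bounded spread, with a running time exponential in a power of the spread. Without any such assumption, Chaudhuri and McGregor~\cite{CM} obtained the ratio $O(\log n)$ for the one-sided Kullback-Leibler objective by clustering in the Hellinger distance. The same route gives $O(1+\log\Delta)$ for the Jeffreys objective, because on pairs of input histograms $J$ is between $4$ and $4+\log\Delta$ times the squared Hellinger distance. This ratio can be linear in $N$, and we know of no better published polynomial-time guarantee for unrestricted spread, even for fixed $k$. On the negative side, NP-hardness is known for Bregman clustering~\cite{ABSch}, and hardness within some constant factor is known for entropy impurity with unbounded $k$~\cite{CL}.

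We prove the following.
\begin{itemize}
\item For fixed $k$ and $\delta\in(0,1]$, Jeffreys positive $k$-means can be approximated in deterministic polynomial time within
$$
O(k^2/\delta^2)+(1+\delta)\frac{\log(1+\log\Delta)}{\log\log N}
$$
(Theorem~\ref{thm:pos}). The dependence on the spread is exponentially better than $\log\Delta$.
\item For fixed $k$, Jeffreys frequency $k$-means can be approximated in deterministic polynomial time within $O(k^2\log N/\log\log N)$ (Theorem~\ref{thm:freq}).
\item For fixed $k\geq3$, both problems are NP-hard to approximate within any constant. Under the Exponential Time Hypothesis (ETH), neither has a polynomial-time algorithm with ratio $(1-k^{-\gamma})\log N/\log\log N$, where $\gamma>0$ is an absolute constant (Theorem~\ref{thm:hard}).
\item For $k=2$, every constant ratio is NP-hard if the Unique Games Conjecture holds (Theorem~\ref{thm:two}).
\end{itemize}

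The threshold can be read from the Lambert formula. If a cluster contains a histogram that nearly vanishes in some bin, then each unit of the cluster's mass in that bin may cost an extra $\log W(\Delta)\approx\log\log\Delta$. In polynomial time we can guess the cluster labels of almost $\log N$ sample histograms. This locates the mass of each cluster, except for mass carried by less than about a $1/\log N$ fraction of its weight. A linear program protects the mass that has been located. The remaining mass may cost us an extra $\log\log\Delta$ per unit, but it is so concentrated that the optimum pays about $\log\log N$ per unit for it.

Several tools are borrowed. Candidate lists of means for an unknown partition are due to Ding and Xu~\cite{DX} and to Bhattacharya, Jaiswal and Kumar~\cite{BJK}; we prove the deterministic version that we need. Our relaxation follows the Lov\'asz-extension approach to submodular cost allocation~\cite{CE}, and its rounding uses filtering~\cite{LV}. The lower bound uses Dinur's PCP theorem~\cite{Dinur} and derandomized graph products~\cite{AFWZ}.

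Section~\ref{sec:cost} evaluates the cost of one cluster. Sections~\ref{sec:pos} and~\ref{sec:freq} give the algorithms for positive and for frequency histograms. Section~\ref{sec:hard} proves the lower bounds, and Section~\ref{sec:concl} lists what remains open.

\section{The cost of a Jeffreys cluster}\label{sec:cost}

Logarithms are natural, $x_+=\max(x,0)$ and $\log_+x=(\log x)_+$. For scalars $x,y>0$, let
$$
\KL(x:y)=x\log\frac xy-x+y,\quad \IS(x:y)=\frac xy-1-\log\frac xy,\quad H(x,y)=(\sqrt x-\sqrt y)^2.
$$
We have $y\,\IS(x:y)=\KL(y:x)$, $H(x,z)\leq2H(x,y)+2H(y,z)$, and $H(x,y)\leq\min\{|x-y|,(x-y)^2/x\}$. Applying $1-1/s\leq\log s\leq s-1$ to $s=\sqrt{x/y}$ gives $H\leq\KL\leq(1+2s)H$. Hence
\begin{equation}\label{eq:KLH}
H(x,y)\leq\KL(x:y)\quad\text{always},\qquad \KL(x:y)\leq5H(x,y)\quad\text{if }x\leq4y.
\end{equation}

Fix a nonempty cluster $S$ and one bin, and drop the superscript. Let $a$ and $g$ be the $\pi$-weighted arithmetic and geometric means of the values $h_j$, $j\in S$. Define
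$$
\kappa=\frac1{\pi(S)}\sum_{j\in S}\pi_j\KL(h_j:a),\quad L=\log\frac ag,\quad \omega=W(e^{1+L}),\quad \psi=\log\omega+1-\frac1\omega.
$$
Expanding the definitions shows that, for every $c>0$,
\begin{equation}\label{eq:bv}
\sum_{j\in S}\pi_j\KL(h_j:c)=\pi(S)\big(\kappa+\KL(a:c)\big),\qquad
\sum_{j\in S}\pi_j\IS(h_j:c)=\pi(S)\big(L+\IS(a:c)\big).
\end{equation}

\begin{lemma}\label{lem:cost}
The bin contributes exactly $\pi(S)(\kappa+a\psi)$ to $\cost(S)$, and
$$
\tfrac12\log(1+L)\leq\log(1+L/2)\leq\psi\leq\min\{2\log(1+L),\ 1+\log(1+L)\}.
$$
\end{lemma}

\begin{proof}
By~\cite[Theorem~1]{Nielsen13}, the optimal center is $c=a/\omega$. Since $\omega+\log\omega=1+L$, we have $\log(c/g)=\omega-1$. The weighted mean of $h_j\log(h_j/c)$ is therefore $\kappa+a\log\omega$, and that of $c\log(c/h_j)$ is $a(1-1/\omega)$. For the bounds, $0\leq\log\omega\leq\omega-1$ gives $1+L/2\leq\omega\leq1+L$, and $0\leq1-1/\omega\leq\min(1,\log\omega)$.
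\end{proof}

For an integer $\Gamma\geq1$, define the {\em truncated cost}
$$
\cost_\Gamma(S)=\pi(S)\sum_{i=1}^d\big(\kappa^i+a^i\min(\psi^i,\Gamma)\big),
$$
and extend it additively to partitions. Empty clusters cost nothing. As $L\leq\log\Delta$, we have $\cost_\Gamma=\cost$ for $\Gamma=\Gamma_\Delta:=\lceil1+\log(1+\log\Delta)\rceil$.

We use two conventions in the algorithms. First, instances of bounded size or with $n\leq k$ are solved by exhaustive search. So $N$ is large, and some optimal partition has no empty part. Second, every nonzero cost is at least $2^{-\mathrm{poly}(N)}$, and logarithms, square roots and $W$ can be evaluated to polynomially many bits in polynomial time. Rounding centers and comparing candidate solutions thus loses only a factor $1+1/N$, which our bounds absorb.

\section{Jeffreys positive $k$-means}\label{sec:pos}

In this section, $\cC=(C_1,\dots,C_k)$ is an arbitrary {\em reference partition} with nonempty parts, unknown to the algorithm, and $P_u=\pi(C_u)$. Constants in $O(\cdot)$ are absolute.

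\subsection{Guessing truncated means}

\begin{lemma}\label{lem:list}
Let $x_1,\dots,x_n$ be rational points with weights $\pi_j$, in a space with a rational inner product, described by $N'$ bits. Let $1/\epsilon$ be a positive integer. In time $k^{O(k/\epsilon)}(N'/\epsilon)^{O(k^2)}$ one can compute a list of tuples $(\hP_u,\hat\mu_u)_{u\leq k}$ with the following property. For every $\cC$, with weighted means $\mu_u$ and $V=\sum_u\sum_{j\in C_u}\pi_j\|x_j-\mu_u\|^2$, some tuple satisfies
$$
P_u\leq\hP_u\leq2P_u\ \text{ for all }u,\qquad \sum_uP_u\|\hat\mu_u-\mu_u\|^2\leq\epsilon V.
$$
\end{lemma}

\begin{proof}
Let $b_u$ be a point of $C_u$ nearest to $\mu_u$, so that $\sum_u\sum_{j\in C_u}\pi_j\|x_j-b_u\|^2\leq2V$. We enumerate the $n^k$ possible choices of these points. Let $b_{v(j)}$ be one nearest to $x_j$, let $r_j=x_j-b_{v(j)}$, and let $V'=\sum_j\pi_j\|r_j\|^2\leq2V$. With $P_{uv}=\pi(\{j\in C_u:v(j)=v\})$ and $R_u=\sum_{j\in C_u}\pi_jr_j$, we have
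\begin{equation}\label{eq:mean}
\mu_u=b_u+\frac1{P_u}\Big(\sum_vP_{uv}(b_v-b_u)+R_u\Big).
\end{equation}

We first estimate $R_u$. Put $t=16k/\epsilon$. If $V'=0$, take $\hR_u=0$. Otherwise let $p$ be the least prime with $p\geq\max(2n,t)$. Distribute the residues modulo $p$ among the indices so that $j$ owns a fraction $p_j\geq\pi_j\|r_j\|^2/(2V')$ of them. This needs at most $p/2+n\leq p$ residues. For a uniform seed $(s_0,s_1)\in\mathbb F_p^2$ and $l=1,\dots,t$, let $j_l$ be the owner of $s_0+ls_1$. These indices are pairwise independent. Hence
$$
\hR_u=\frac1t\sum_{l:\,j_l\in C_u}\frac{\pi_{j_l}r_{j_l}}{p_{j_l}}
$$
has mean $R_u$, and
$$
\mathbb E\|\hR_u-R_u\|^2\leq\frac1t\sum_{j\in C_u,\ r_j\neq0}\frac{\pi_j^2\|r_j\|^2}{p_j}\leq\frac{2V'P_u}t.
$$
So some seed gives $\sum_u\|\hR_u-R_u\|^2/P_u\leq4kV/t$. We enumerate the $p^2$ seeds and the $k^t$ labelings of the sample.

We also enumerate numbers $\hP_{uv}\in[P_{uv},(1+\epsilon')P_{uv}]$, each zero or a power of $1+\epsilon'$, where $\epsilon'=\epsilon/10$. There are $O(N'/\epsilon)$ choices for each. Put $\hP_u=\sum_v\hP_{uv}$, and define $\hat\mu_u$ by substituting $\hP_u,\hP_{uv},\hR_u$ in Eq.~\ref{eq:mean}. For $j\in C_u$ we have $\|r_j\|\leq\|x_j-b_u\|$ and $\|b_{v(j)}-b_u\|\leq2\|x_j-b_u\|$. Therefore
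$$
P_u\|\hat\mu_u-\mu_u\|\leq3\epsilon'\sum_{j\in C_u}\pi_j\|x_j-b_u\|+\|\hR_u-R_u\|.
$$
By Cauchy-Schwarz, $\sum_uP_u\|\hat\mu_u-\mu_u\|^2\leq36\epsilon'^2V+8kV/t\leq\epsilon V$.
\end{proof}

A small sample cannot estimate the arithmetic mean of a bin, because rare histograms may carry most of its mass. We estimate a truncated mean instead. A {\em summary} consists of a weight $\hP_u$ for each cluster $u$ and, for each cluster $u$ and bin $i$, a {\em level} $q_u^i\in[\hmin,\hmax]$ and a {\em cutoff} $T_u^i>0$.

\begin{lemma}\label{lem:summary}
Let $m\geq e^4$ and $1/\eta$ be positive integers. In time $k^{O(km/\eta)}(Nm/\eta)^{O(k^2)}$ one can compute a list of summaries such that, for every $\cC$, one of them is {\em good} in the following sense. We have $P_u\leq\hP_u\leq2P_u$, and there are errors $\xi_u^i\geq0$ with $\sum_{u,i}P_u\xi_u^i\leq\eta\,\cost(\cC)$ such that, for each $(u,i)$ and with these indices dropped,
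\begin{equation}\label{eq:good}
H(q,F)\leq\xi,\qquad s\leq\frac{\kappa}{\log m-3}+2\xi.
\end{equation}
Here $F$ and $s$ are the weighted means over $C_u$ of $\min(h_j,T)$ and of $(h_j-T)_+$, and $\kappa$ refers to $C_u$.
\end{lemma}

\begin{proof}
Let $\mathcal T$ consist of $\hmin,2\hmin,4\hmin,\dots$, up to the first term that is at least $m\hmax$. Map a histogram $h$ to the vector $x=(\min(h^i,t))_{i\leq d,\,t\in\mathcal T}$, with the norm $\|x\|^2=\sum_{i,t}x_{i,t}^2/t$. For scalars $0<y<z$,
$$
\sum_{t\in\mathcal T}\frac{(\min(z,t)-\min(y,t))^2}t\leq\sum_{y<t<z}t\Big(1-\frac yz\Big)^2+\sum_{t\geq z}\frac{(z-y)^2}t\leq\frac{4(z-y)^2}z\leq4J(y,z).
$$
Comparing each mean with the image of the Jeffreys centroid gives $V\leq4\,\cost(\cC)$. Apply Lemma~\ref{lem:list} with $\epsilon=\eta/(8m)$. Each tuple is turned into a summary as follows; we analyze the tuple that is accurate for $\cC$.

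Fix $(u,i)$. For $t>0$, let $F(t)$ and $s(t)=a-F(t)$ be the means over $C_u$ of $\min(h_j,t)$ and $(h_j-t)_+$. For $t\in\mathcal T$, let $\hF(t)$ be the estimate of $F(t)$, projected on $[\hmin,\hmax]$. The projection only reduces the error. Put $\xi=2m\sum_{t\in\mathcal T}(\hF(t)-F(t))^2/t$. These errors have the required total, and
\begin{equation}\label{eq:err}
|\hF(t)-F(t)|\leq\sqrt{t\xi/(2m)}\qquad(t\in\mathcal T).
\end{equation}
The inequality $\hF(t)>t/m$ holds for the first element of $\mathcal T$ and fails for the last. Let $t_0$ be the largest element for which it holds, and set
$$
T=2t_0,\qquad q=\max\{\hF(T),\ t_0/m\}.
$$
Then $\hF(T)\leq q\leq\max\{\hF(T),\hF(t_0)\}$, so $q\in[\hmin,\hmax]$. Since $F$ is nondecreasing, Eq.~\ref{eq:err} gives $(q-F(T))^2\leq T\xi/(2m)\leq q\xi$. This proves $H(q,F(T))\leq\xi$.

Next, let $T'$ be the first of $T,2T,4T,\dots$ with $T'\geq m\xi/2$. Then $F(T')\leq2T'/m$. Indeed, if $T'\in\mathcal T$ this follows from $\hF(T')\leq T'/m$ and Eq.~\ref{eq:err}, and otherwise from $T'\geq m\hmax$. If $T'>T$, then $T'<m\xi$ and so $F(T')\leq2\xi$. In all cases $s(T)\leq s(T')+2\xi$.

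It remains to bound $s(T')$. Let $\rho$ be the fraction of the weight of $C_u$ with $h_j>T'$; we may assume $\rho>0$. Let $X$ be the mean of $h_j\mathbf 1[h_j>T']$. Then $X\geq s(T')$, $X\geq\rho T'$, $\rho\leq F(T')/T'$ and $a\leq X+F(T')$. Thus $\rho a/X\leq\rho+F(T')/T'\leq4/m$. Keeping only these histograms in the definition of $\kappa$ and using convexity, we get
$$
\kappa\geq\rho\,\KL(X/\rho:a)\geq X\Big(\log\frac X{\rho a}-1\Big)\geq s(T')(\log m-3).
$$
This proves the second inequality of Eq.~\ref{eq:good}.
\end{proof}

\subsection{A surrogate cost}

Fix a summary, a cluster index $u$, a bin $i$ and an integer $\Gamma\geq1$, and drop $u$ and $i$. Let $\KL_+(x:y)$ equal $\KL(x:y)$ if $x>y$ and $0$ otherwise. It is nonincreasing in $y$. For any set $S$, define
\begin{gather*}
\sigma(S)=\sum_{j\in S}\pi_j(h_j-T)_+,\quad \tau(S)=\sum_{j\in S}\pi_j\min(h_j,T),\quad \Lambda(S)=\frac1{\hP}\sum_{j\in S}\pi_j\IS(h_j:q),\\
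A(S)=\min_{0\leq r\leq\lceil\log_2\Delta\rceil}\Big(\hP(2^r-1)q+\sum_{j\in S}\pi_j\big(H(h_j,q)+\KL_+(h_j:2^rq)\big)\Big),\\
B_\Gamma(S)=\hP q\,\min\Big\{\Gamma,\ \min_{0\leq r<\Gamma}\big(r+2^{-r}\Lambda(S)\big)\Big\},
\end{gather*}
where $r$ ranges over integers. The term $A$ pays for raising the center toward large values, and $B_\Gamma$ pays for lowering it toward small ones. We have
\begin{equation}\label{eq:B}
\min\{\Gamma,\log(1+\Lambda)\}\leq B_\Gamma/(\hP q)\leq5\min\{\Gamma,\log(1+\Lambda)\}.
\end{equation}
The lower bound holds because $r+2^{-r}\Lambda\geq\log(2^r+\Lambda)$. For the upper bound, $r=\lfloor\log_2(1+\Lambda)\rfloor$ gives $r+2^{-r}\Lambda\leq3\log_2(1+\Lambda)$, and if $r\geq\Gamma$ the option $\Gamma$ is no larger.

The surrogate bounds the cost of every cluster that is not too heavy.

\begin{lemma}\label{lem:upper}
Let $K\geq1$ and $\pi(S)\leq K\hP$. The contribution of the bin to $\cost_\Gamma(S)$ is at most
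$$
34K\big(A(S)+B_\Gamma(S)\big)+\Gamma\sigma(S)+\Gamma\big(\tau(S)-2K\hP q\big)_+.
$$
\end{lemma}

\begin{proof}
Assume $S\neq\emptyset$, and let $a,\kappa,L,\psi$ refer to $S$. Let $c=2^rq$ attain the minimum in $A$. If $h_j\leq c$, then Eq.~\ref{eq:KLH} gives $\KL(h_j:c)\leq10H(h_j,q)+10(c-q)$. By Eq.~\ref{eq:bv},
\begin{equation}\label{eq:A}
\pi(S)\big(\kappa+\KL(a:c)\big)\leq10KA.
\end{equation}
Let $X=\pi(S)a=\sigma+\tau$ and $x=\min(X,2K\hP q)$. Since $X-x\leq\sigma+(\tau-2K\hP q)_+$, it suffices to show that $x\min(\psi,\Gamma)\leq24K(A+B_\Gamma)$. This is clear if $B_\Gamma=\hP q\Gamma$. Otherwise $B_\Gamma\geq\hP q\log(1+\Lambda)$. By Lemma~\ref{lem:cost},
$$
\psi/2\leq\log(1+L)\leq\log\Big(1+\frac{4qL}a\Big)+\log_+\frac a{4q}.
$$
Eq.~\ref{eq:bv} gives $\pi(S)L\leq\hP\Lambda$, so $4qL/a\leq4\hP q\Lambda/x$. For $y\geq0$ the function $x\mapsto x\log(1+y/x)$ is nondecreasing, and $x\leq4K\hP q$. Hence
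$$
x\log\Big(1+\frac{4qL}a\Big)\leq4K\hP q\log(1+\Lambda/K)\leq4KB_\Gamma.
$$
Finally, $a\log_+(a/(4c))\leq\KL(a:c)$, and so Eq.~\ref{eq:A} gives
$$
x\log_+\frac a{4q}\leq x\log\frac cq+X\log_+\frac a{4c}\leq2K\hP(c-q)+\pi(S)\KL(a:c)\leq12KA.
$$
Together these yield $x\psi\leq8KB_\Gamma+24KA$.
\end{proof}

In the other direction, the surrogate is small on the reference clusters.

\begin{lemma}\label{lem:lower}
Suppose that the summary is good for $\cC$. Let $C=C_u$ and $P=P_u$, and let $a,\kappa,L,\psi$ refer to $C$. Then
\begin{gather*}
A(C)+B_\Gamma(C)=O\big(P(\kappa+a\psi+\Gamma\xi)\big),\\
\sigma(C)\leq\frac{P\kappa}{\log m-3}+2P\xi,\qquad \big(\tau(C)-2\hP q\big)_+\leq2P\xi.
\end{gather*}
\end{lemma}

\begin{proof}
From Eq.~\ref{eq:good} and $a=F+s$ we obtain
$$
F\leq2q+2\xi,\qquad q\leq2a+2\xi,\qquad H(a,q)\leq2s+2\xi=O(\kappa+\xi).
$$
As $\sigma(C)=Ps$ and $\tau(C)=PF$, the last two claims follow.

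To bound $A$, take the largest $c=2^rq\leq\max(a,q)$. Then $a<2c$ and $H(a,c)\leq H(a,q)$. Also $c-q\leq6H(a,q)$, since either $c=q$ or $2q\leq c\leq a$. By Eqs.~\ref{eq:KLH} and~\ref{eq:bv}, the mean of $\KL_+(h_j:c)$ is at most $\kappa+5H(a,q)$, and the mean of $H(h_j,q)$ is at most $2\kappa+2H(a,q)$. Thus $A(C)=O(P(\kappa+\xi))$.

To bound $B_\Gamma$, note that $\Lambda(C)\leq L+\IS(a:q)$. By Eq.~\ref{eq:B},
$$
\frac{B_\Gamma(C)}{10P}\leq q\min\{\Gamma,\log(1+L)\}+q\min\{\Gamma,\IS(a:q)\}.
$$
The first term is at most $2a\log(1+L)+2\xi\Gamma\leq4a\psi+2\xi\Gamma$. If $q\leq4a$, the second is at most $\KL(q:a)\leq5H(a,q)$. If $q>4a$, then $F<q/4$ and $\xi\geq H(q,F)\geq q/4$, so the second term is at most $4\xi\Gamma$.
\end{proof}

\subsection{A guaranteed approximation by linear programming}

Call {\em ladder} a set function of the form
$$
f(S)=\min_{0\leq r\leq R}\Big(\theta_r+\sum_{j\in S}w_{jr}\Big),\qquad 0=\theta_0\leq\dots\leq\theta_R,\quad w_{j0}\geq\dots\geq w_{jR}\geq0.
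$$
Both $A$ and $B_\Gamma$ are ladders; for $B_\Gamma$, the last step is $R=\Gamma$ with $w_{jR}=0$. For $y\in[0,1]^n$, with $z_{R+1}=w_{j,R+1}=0$, define
$$
\bar f(y)=\min_{1\geq z_1\geq\dots\geq z_R\geq0}\ \sum_{r=1}^R(\theta_r-\theta_{r-1})z_r+\sum_j\sum_{r=0}^R(w_{jr}-w_{j,r+1})(y_j-z_{r+1})_+.
$$
This function can be minimized inside a linear program. For $K\geq1$ it satisfies
\begin{equation}\label{eq:ladder}
\bar f(\mathbf 1_S)\leq f(S),\qquad f(S)\leq2K\bar f(y)\quad\text{if }y_j\geq1/K\text{ for all }j\in S.
\end{equation}
For the first inequality, set $z_r=1$ up to the minimizing step and $z_r=0$ afterwards. For the second, take an optimal $z$, and let $r^*$ be the last index with $z_{r^*}\geq1/(2K)$, or $0$ if there is none. The first sum in $\bar f$ is at least $\theta_{r^*}/(2K)$. For $j\in S$ and $r\geq r^*$ we have $y_j-z_{r+1}\geq1/(2K)$, so the second sum is at least $\sum_{j\in S}w_{jr^*}/(2K)$.

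The next lemma has two extra terms that will be needed only for frequency histograms. Given assignment costs $\ell_{ju}\geq0$, write $\ell(\cS)=\sum_u\sum_{j\in S_u}\ell_{ju}$.

\begin{lemma}\label{lem:main}
Fix $k$ and a rational $\delta\in(0,1/2]$, put $K=k/\delta$, and let $N$ be large enough in terms of $k$ and $\delta$. Let $1\leq\Gamma,\Gamma'\leq N$ be integers, and let $\lambda,\ell_{ju}\geq0$ be rationals of polynomial size. In polynomial time one can compute a list of partitions that contains, for every $\cC$, a partition $\cS$ with
$$
\cost_\Gamma(\cS)+\lambda\,\cost_{\Gamma'}(\cS)+\ell(\cS)\leq\big(\alpha(\Gamma)+\lambda\alpha(\Gamma')\big)\cost(\cC)+K\ell(\cC),
$$
where $\alpha(\Gamma)=O(K^2)+(1+3\delta)\,\Gamma/\log\log N$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:summary} with $m=\lfloor\log N/(\log\log N)^3\rfloor$ and $1/\eta=\lceil\log m\rceil^2$. Since $m/\eta=o(\log N)$, this takes time $N^{O(k^2)}$. Note that $\log m\sim\log\log N$.

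For each summary, consider fractional assignments $y_{ju}\geq0$ with $\sum_uy_{ju}=1$ for all $j$ and $\sum_j\pi_jy_{ju}\leq\hP_u$ for all $u$. Skip the summary if there is none. Extend $\sigma$, $\tau$ and $\ell$ linearly, and let
$$
\Phi_\Gamma(y)=\sum_{u,i}\Big(68K^2(\bar A+\bar B_\Gamma)+\frac{\Gamma\sigma}{1-\delta}+K\Gamma(\tau-2\hP q)_+\Big),
$$
where the term $(u,i)$ is evaluated at the vector $(y_{ju})_j$. Minimize $\Phi_\Gamma+\lambda\Phi_{\Gamma'}+K\ell$. This is a linear program of polynomial size. Its only irrational data are the ladder coefficients $w_{jr}$. We replace them by rationals in $[w_{jr},2w_{jr}]$ and take running minima in $r$ to keep them monotone. This changes only the constant in $O(K^2)$.

To round an optimal $y$, note that for each $j$ the indices $u$ with $y_{ju}\geq1/K$ carry total mass at least $1-\delta$. Among them, assign $j$ to one minimizing $\sum_i(h_j^i-T_u^i)_+$. Let $\cS$ be the resulting partition. The total $\sum_{u,i}\sigma$ grows by a factor at most $1/(1-\delta)$. Every nonnegative linear function of $y$ grows by a factor at most $K$. In particular $\pi(S_u)\leq K\hP_u$, $\ell(\cS)\leq K\ell(y)$, and
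$$
\big(\tau(S_u)-2K\hP q\big)_+\leq K\big(\tau(y)-2\hP q\big)_+.
$$
Lemma~\ref{lem:upper} and Eq.~\ref{eq:ladder} now give $\cost_\Gamma(\cS)\leq\Phi_\Gamma(y)$, and likewise for $\Gamma'$. So the left side of the claim is at most the optimal value of the program.

If the summary is good for $\cC$, then the indicator vector $y_\cC$ of $\cC$ is feasible. Lemmas~\ref{lem:cost} and~\ref{lem:lower}, Eq.~\ref{eq:ladder} and the bound on the total error give
$$
\Phi_\Gamma(y_\cC)\leq\Big(O(K^2)(1+\eta\Gamma)+\frac{\Gamma}{(1-\delta)(\log m-3)}\Big)\cost(\cC).
$$
We have $K^2\eta=o(1/\log\log N)$ and $1/(1-\delta)\leq1+2\delta$. Thus $\Phi_\Gamma(y_\cC)\leq\alpha(\Gamma)\cost(\cC)$ for large $N$, and the same holds for $\Gamma'$.
\end{proof}

\begin{theorem}\label{thm:pos}
For fixed $k$ and $\delta\in(0,1]$, Jeffreys positive $k$-means has a deterministic polynomial-time algorithm with approximation ratio
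$$
O\Big(\frac{k^2}{\delta^2}\Big)+(1+\delta)\frac{\log(1+\log\Delta)}{\log\log N}\ \leq\ (1+\delta+o(1))\frac{\log N}{\log\log N}.
$$
In particular, if $\log\Delta\leq(\log N)^b$, the ratio is at most $O(k^2/\delta^2)+(1+\delta)b$.
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:main} with a rational in $[\delta/4,\delta/3]$ in place of $\delta$, and with $\Gamma=\Gamma_\Delta$, $\lambda=0$ and $\ell=0$. Return the cheapest partition in the list with its Lambert centroids, and compare it with an optimal $\cC$. The inequality follows from $\log\Delta\leq N$.
\end{proof}

\section{Jeffreys frequency $k$-means}\label{sec:freq}

We now assume that the bins of each $h_j$ sum to one. The positive centroid $c$ of a cluster then has mass $w=\sum_ia^i/\omega^i\leq1$. Nielsen~\cite{Nielsen13} proposed the center $c/w$ and bounded its loss by the factor $1/w$. For small $w$ we use a second option, which puts all the missing mass in one bin. Let $\mathbf e_i$ be the $i$-th unit vector. For large $N$, put
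$$
Z=\lceil\log(4N)\rceil,\qquad \Gamma'=\lfloor\tfrac12\log Z\rfloor\geq1,\qquad \lambda=2Z/\Gamma'.
$$

\begin{lemma}\label{lem:norm}
For every nonempty $S$ and every bin $i$, one of the frequency histograms $c/w$ and $c+(1-w)\mathbf e_i$, used as the center of $S$, has cost at most
$$
\cost(S)+\lambda\,\cost_{\Gamma'}(S)+\sum_{j\in S}\pi_j\log_+\frac1{4dh_j^i}.
$$
\end{lemma}

\begin{proof}
The mean divergence from $S$ to a center $x$ is
\begin{equation}\label{eq:center}
\sum_{l=1}^d\Big(\kappa^l+a^l\log\frac{a^l}{x^l}+x^l\log\frac{x^l}{g^l}\Big).
\end{equation}
Recall that $c^l\log(c^l/g^l)=a^l-c^l\geq0$; these terms sum to $1-w$. Hence replacing $x=c$ by $c/w$ increases Eq.~\ref{eq:center} by exactly $(1-w)^2/w$ (compare~\cite[Lemma~2]{Nielsen13}). Replacing $x=c$ by $c+(1-w)\mathbf e_i$ increases it by at most $\log(1/g^i)$, because $g^i\leq c^i\leq x^i\leq1$. Moreover, since $d\leq N$,
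$$
\pi(S)\log\frac1{g^i}\leq\pi(S)Z+\sum_{j\in S}\pi_j\log_+\frac1{4dh_j^i}.
$$

Let $v=\sum_la^l\min(\psi^l,\Gamma')$, so that $\pi(S)v\leq\cost_{\Gamma'}(S)$. It remains to show that $\min\{Z,(1-w)^2/w\}\leq\lambda v$. If $v\geq\Gamma'/2$, then $Z\leq\lambda v$. Otherwise the bins with $\psi^l<\Gamma'$ carry at least half of the mass of $a$. In these bins $\omega^l\leq e^{\psi^l}\leq\sqrt Z$, so $w\geq1/(2\sqrt Z)$. Also $1-w=\sum_la^l(1-1/\omega^l)\leq v$. Thus $(1-w)^2/w\leq2\sqrt Z\,v\leq\lambda v$.
\end{proof}

\begin{theorem}\label{thm:freq}
For fixed $k$, Jeffreys frequency $k$-means has a deterministic polynomial-time algorithm with approximation ratio $O(k^2\log N/\log\log N)$.
\end{theorem}

\begin{proof}
Let $\cC$ be optimal for $\tcost$, with frequency centroids $\tilde c_u$. The bins with $\tilde c_u^i\geq1/(2d)$ carry at least half of the mass of $\tilde c_u$. In such a bin, $h_j^i<1/(4d)$ implies $h_j^i<\tilde c_u^i/2$, and so
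$$
\tilde c_u^i\log_+\frac1{4dh_j^i}\leq2J(h_j^i,\tilde c_u^i).
$$
Averaging over these bins, we find a bin $i_u$ such that the numbers $\ell_{ju}=\pi_j\log_+(1/(4dh_j^{i_u}))$ satisfy $\sum_{j\in C_u}\ell_{ju}\leq4\,\tcost(C_u)$.

Enumerate the $d^k$ choices of $(i_1,\dots,i_k)$. For each, round the $\ell_{ju}$ up to rationals within a factor $2$, and apply Lemma~\ref{lem:main} with $\delta=1/2$, $\Gamma=\Gamma_\Delta$, and $\Gamma',\lambda$ as above. Give cluster $u$ the better of the two centers of Lemma~\ref{lem:norm} for the bin $i_u$, and return the best solution found. Its cost is at most
$$
\big(\alpha(\Gamma_\Delta)+\lambda\alpha(\Gamma')\big)\cost(\cC)+16k\,\tcost(\cC).
$$
Here $\cost(\cC)\leq\tcost(\cC)$, $\alpha(\Gamma_\Delta)=O(k^2+\log N/\log\log N)$, $\alpha(\Gamma')=O(k^2)$ and $\lambda=O(\log N/\log\log N)$. The theorem follows.
\end{proof}

\section{Matching lower bounds}\label{sec:hard}

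\subsection{Bins as coloring tests}

A {\em test} on $\{1,\dots,n\}$ is a pair $(v,U)$ of an index $v$ and a set $U$ of indices with $v\notin U$. A partition {\em fails} the test if the cluster of $v$ meets $U$. Given tests $(v_i,U_i)$ for $i=1,\dots,p$ and an integer $M$ with $n\leq M\leq e^n$, define $n$ histograms of unit weight by
$$
h_j^i=\begin{cases}1&\text{if }j=v_i,\\ 2^{-M}&\text{if }j\in U_i,\\ n^{-2}&\text{otherwise}\end{cases}\quad(1\leq i\leq p),\qquad h_j^0=2np-\sum_{i=1}^ph_j^i.
$$
Each has total mass $2np$. Dividing by $2np$ gives frequency histograms and scales all costs by the same factor. The next lemma therefore applies to the positive and the frequency problem at once.

\begin{lemma}\label{lem:tests}
Suppose that a partition fails $f$ tests. With any positive centers, its cost is at least $f(\log M-2)$. With suitable centers of total mass $2np$ each, its cost is at most $f\log M+(1+o(1))\,p\log n$, where $o(1)$ depends only on $n$.
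\end{lemma}

\begin{proof}
If test $i$ fails, one cluster contains the values $1$ and $2^{-M}$ in bin $i$. This pair alone has mass at least $1$ and $L\geq(M/2-1)\log2$. By Lemma~\ref{lem:cost}, it costs at least $\log(1+L/2)\geq\log M-2$ with any center.

For the upper bound, use the Lambert centroid in bins $1,\dots,p$, and complete the mass of each center in bin $0$. All values in bin $0$ lie in $[2np-p,2np]$, so this bin costs at most $np^2/(2np-p)\leq p$ in total. Consider a bin $i\geq1$. In every cluster $h_j\leq na$, so $\kappa\leq a\log n$, and a unit of mass costs at most $\log n+\psi$. We always have $\psi\leq\log M+O(1)\leq n+O(1)$. The clusters that do not contain $v_i$ have total mass at most $1/n$, and so cost $O(1)$. The cluster of $v_i$ has mass at most $1+1/n$. It costs at most $\log n+\log M+O(1)$ if the test fails. If the test passes, then $L\leq2\log n$, and it costs at most $\log n+O(\log\log n)$.
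\end{proof}

\subsection{A near-linear coloring gap}

We use two known results. By Dinur's theorem~\cite{Dinur}, there is $\beta_0>0$ such that a 3-CNF formula with $\nu$ clauses can be transformed in polynomial time into one with $\mu\leq\nu(\log\nu)^{O(1)}$ clauses, as follows. If the first is satisfiable, so is the second. Otherwise every assignment violates at least $\beta_0\mu$ clauses of the second. By repeating clauses we may assume $\mu\geq\nu$.

Second, for every $\zeta>0$ one can construct in polynomial time regular multigraphs of any order and of constant degree whose nontrivial normalized eigenvalues are at most $\zeta$ in absolute value. If $I_1,\dots,I_t$ are vertex sets of density at most $\rho$ in such a graph, a random walk $(v_1,\dots,v_t)$ lies in $I_1\times\dots\times I_t$ with probability at most $(\rho+\zeta)^{t-1}$~\cite{AFWZ,HLW}.

The following lemma combines these results by standard constructions.

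\begin{lemma}\label{lem:color}
There is an absolute constant $\gamma>0$ with the following property. For each fixed $k\geq3$ there are $\beta_k>1-k^{-\gamma}$ and a polynomial-time map from 3-CNF formulas with $\nu$ clauses to graphs with $n$ vertices, $\nu\leq n\leq\nu^{1+o(1)}$, such that:
\begin{itemize}
\item if the formula is satisfiable, the graph is $k$-colorable;
\item otherwise every induced $k$-colorable subgraph misses at least $\beta_kn$ vertices.
\end{itemize}
\end{lemma}

\begin{proof}
Apply Dinur's theorem and then the classical reduction to 3-coloring~\cite{GJS}. The graph has a palette triangle, two literal vertices per variable, and six vertices per clause. Replace each palette vertex by $\mu$ nonadjacent twins, and each literal vertex by as many twins as its variable has occurrences. The resulting graph $G_0$ has at most $15\mu$ vertices, and is 3-colorable if the formula is satisfiable.

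Suppose that deleting fewer than $\beta_0\mu$ vertices makes $G_0$ 3-colorable. A palette triangle survives. The coloring then gives an assignment satisfying every clause whose six vertices survive and whose variables keep a twin of both literals. The number of other clauses is at most the number of deletions, so the formula is satisfiable. This gives the gap $\beta=\beta_0/15$ for $k=3$.

For any $k\geq3$, take the complete join of $G_0$ and $k-3$ independent sets of the same size as $G_0$. An induced $k$-colorable subgraph either misses one of these sets entirely or is 3-colorable on $G_0$. This gives the gap $\beta/(k-2)$.

For large $k$ we do better. Let $G_1$ be the Cartesian product of $G_0$ with a triangle. It is 3-colorable if $G_0$ is. Its independent sets are the proper partial 3-colorings of $G_0$, so they have density at most $(1-\beta)/3$ in the unsatisfiable case. Take an expander on the vertices of $G_1$ with $\zeta=\beta/6$, and put $t=\lfloor\log_3k\rfloor$. Form a graph whose vertices are the walks $(v_1,\dots,v_t)$ in the expander, two walks being adjacent if at some position their vertices are adjacent in $G_1$. Its order is linear in that of $G_1$, and it is $3^t$-colorable in the satisfiable case. Each of its independent sets projects to an independent set of $G_1$ at every position. In the unsatisfiable case, an induced $k$-colorable subgraph therefore has density at most
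$$
k\Big(\frac{1-\beta/2}3\Big)^{t-1}\leq9(1-\beta/2)^{t-1}.
$$
For some $\gamma>0$ this is less than $k^{-\gamma}$ for all large $k$. After decreasing $\gamma$, the join covers the finitely many other values of $k$.
\end{proof}

\subsection{Hardness of approximation}

By the sparsification lemma~\cite{IPZ}, ETH implies that satisfiability of 3-CNF formulas with $\nu$ clauses cannot be decided in time $2^{o(\nu)}$.

\begin{theorem}\label{thm:hard}
There is an absolute constant $\gamma>0$ such that the following statements hold for every fixed $k\geq3$, for both Jeffreys positive and Jeffreys frequency $k$-means, even with unit weights.
\begin{enumerate}
\item[(a)] Approximation within any constant factor is NP-hard.
\item[(b)] Under ETH, no deterministic polynomial-time algorithm has ratio $(1-k^{-\gamma})\frac{\log N}{\log\log N}$ for all large $N$.
\item[(c)] Under ETH, for each fixed $b>1$, no deterministic polynomial-time algorithm has ratio $(1-k^{-\gamma})b$ on the instances with $\log\Delta\leq(\log N)^b$.
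\end{enumerate}
\end{theorem}

\begin{proof}
Take the graph of Lemma~\ref{lem:color}, with one test per vertex $v$, whose set $U$ is the neighborhood of $v$. Thus $p=n$. The vertices whose tests pass induce a $k$-colorable subgraph. So if the formula is unsatisfiable, every partition fails at least $\beta_kn$ tests.

If the formula is satisfiable, some partition fails no test. By Lemma~\ref{lem:tests} the optimum, before scaling, is then at most $(1+o(1))n\log n$, while a partition failing $\beta_kn$ tests costs at least $\beta_kn(\log M-2)$. Hence an algorithm whose ratio is below
\begin{equation}\label{eq:gap}
(\beta_k-o(1))\frac{\log M}{\log n}
\end{equation}
decides satisfiability: we count the tests that its output fails. The graph has an edge, so the size of the instance satisfies $M\leq N\leq Mn^{O(1)}$.

For (a), take $M=n^r$ with a large constant $r$. The reduction is polynomial, and Eq.~\ref{eq:gap} tends to $\beta_kr$.

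For (b), take $M=2^{\lceil\nu/\log\nu\rceil}$. Then $\log N\sim\log M$ and $\log\log N\sim\log n$, so Eq.~\ref{eq:gap} equals $(\beta_k-o(1))\log N/\log\log N$. A running time polynomial in $N$ is $2^{o(\nu)}$.

For (c), take $M=\lceil(\nu/\log\nu)^b\rceil$, and split bin $0$ into $\lceil e^{\nu/\log\nu}\rceil$ equal bins. Lemma~\ref{lem:tests} is unaffected: the lower bound ignores bin $0$, and for the upper bound we split the centers in the same way. For large $\nu$, all unscaled values lie in $[2^{-M},1]$, so $\log\Delta\leq M\log2\leq(\log N)^b$. Again $N=2^{o(\nu)}$, and Eq.~\ref{eq:gap} tends to $\beta_kb$.
\end{proof}

Two-colorability is easy to decide, so for two clusters we use cuts instead.

\begin{theorem}\label{thm:two}
Assuming the Unique Games Conjecture, Jeffreys positive and Jeffreys frequency $2$-means are NP-hard to approximate within any constant factor.
\end{theorem}

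\begin{proof}
Under the conjecture, for every small constant $\epsilon>0$, it is NP-hard to distinguish graphs having a cut that misses at most a fraction $\epsilon$ of the edges from graphs in which every cut misses at least a fraction $\sqrt\epsilon/2$~\cite{KKMO}. Use one test $(v,\{v'\})$ per edge $vv'$, and take $M=n^{\lceil1/\epsilon\rceil}$. By Lemma~\ref{lem:tests}, the optimum is at most $(2\epsilon+o(1))\,p\log M$ in the first case and at least $(\sqrt\epsilon/2-o(1))\,p\log M$ in the second. The quotient is unbounded as $\epsilon\to0$.
\end{proof}

A recent preprint~\cite{MinUncut} reports that minimizing the number of uncut edges is NP-hard within every constant factor. We do not rely on it. Any form of that result in which the uncut fractions are constants would remove the conjecture from Theorem~\ref{thm:two}.

\section{Conclusion}\label{sec:concl}

One Jeffreys positive centroid has a closed form, but an optimal choice of three cannot be approximated within any constant factor unless $\mathrm P=\mathrm{NP}$. Under ETH, for every fixed $k\geq3$, the best deterministic polynomial-time ratio has order $\log N/\log\log N$, for positive and for frequency histograms. For positive centroids the leading constant lies between $1-k^{-\gamma}$ and $1$, and the difficulty is governed by the quotient $\log\log\Delta/\log\log N$. This bears on how empty bins should be filled. If the spread stays quasi-polynomial, Theorem~\ref{thm:pos} gives a constant ratio, whereas arbitrarily small bin values rule out any such guarantee.

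Our algorithms take time $N^{O(k^2)}$ and are not meant to replace Lloyd's heuristic in practice. We have not determined the threshold for $k=2$, the exact leading constant for a given $k$, or the best dependence on $\Delta$ for frequency centroids.

\end{document}
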